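\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\E{\mathsf{E}}
\def\var{\mathsf{var}}
\def\cov{\mathsf{cov}}
\def\mse{\mathsf{mse}}
\def\calP{\mathcal{P}}
\def\calR{\mathcal{R}}
\def\bbR{\mathbb{R}}
\def\SA{\mathrm{SA}}
\def\I{\mathrm{I}}
\renewcommand{\hat}{\widehat}
\def\dml{\hat{\psi}_{1,n}}
\def\firm{\hat{\psi}_{\ast,n}}
\def\exact{\hat{\psi}_{\dagger,n}}
\def\alt{\widetilde{\psi}_{n}}
\allowdisplaybreaks

\begin{document}

\title{On the Inadmissibility of Double Machine Learning Beyond the Monotone Bias Class, and the Exact Limit of Improvement}
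\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{LMR26} showed that, under structure-agnostic (SA) models, the Double Machine Learning (DML) estimator is asymptotically inadmissible for functionals in the monotone bias class. That class excludes the expected conditional covariance and the average treatment effect. We remove the monotonicity requirement. When the bias of DML is an inner product of two nuisance errors with squared norms at most $r_n,s_n\gg n^{-1}$, a firm-thresholded second-order estimator is asymptotically no worse than DML, uniformly over the SA model. At some laws it removes a non-vanishing fraction of the mean squared error (MSE) if $r_ns_n\gtrsim n^{-1}$, and a fraction tending to one if $r_ns_n\gg n^{-1}$. For the covariance and the treatment effect with binary responses, we prove matching lower bounds. They identify the interior laws at which DML can be improved without harm elsewhere, and the size of the best improvement. Our estimator uses $(r_n,s_n)$, and this is unavoidable: if both are overstated by a factor $L$ and $r_ns_n\gg n^{-1}$, the best attainable MSE ratio is exactly $\min\{1,(2L-3)_+\}^2$. Finally, for the three monotone functionals of \citet{LMR26}, we strengthen asymptotic domination to exact domination at every sufficiently large sample size, without knowledge of $r_n$.
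\end{abstract}

\section{Introduction}
\label{sec:intro}

Many questions in epidemiology and economics concern a smooth functional $\psi=\psi(P)\in\bbR$ of the law $P\in\calP$ of i.i.d.\ observations $O_1,\dots,O_n$. The usual practice is to fit the nuisance functions by machine learning on a separate sample and then to average an estimated influence function. The result is the Double Machine Learning (DML) estimator \citep{CCD18},
\[
\dml:=\frac1n\sum_{i=1}^n h(O_i).
\]
The fits, and hence $h$, are treated as fixed and may depend on $n$. For many functionals, including the expected conditional covariance (ECC) and the average treatment effect (ATE), the bias of $\dml$ is an inner product $\langle u,v\rangle$ of the errors $u,v$ of two fits \citep{RSR21}.

The structure-agnostic (SA) model of \citet{BKW23} assumes only that these errors are small:
\[
\calP_{\SA}(r,s):=\{P\in\calP:\ \|u\|^2\le r,\ \|v\|^2\le s\}.
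\]
We call $r=r_n$ and $s=s_n$ the \emph{radii}, although they bound squared norms. Constant radii give the assumption-lean model. Under SA models, DML is minimax rate-optimal for quadratic functionals, the ECC and the ATE \citep{BKW23,JS24}.

\citet[Theorem~0]{LMR26} showed that DML can nevertheless be asymptotically inadmissible. For functionals in their \emph{monotone bias class}, a second-order estimator \citep{RLTV08,LMNR17} has mean squared error (MSE) at most $1+o(1)$ times that of DML throughout the model, and smaller MSE at some laws when $rs\gtrsim n^{-1}$. In all three of their monotone examples $u=v$. For the ECC they note that neither estimator dominates the other, and they leave the admissibility of DML for the ECC and the ATE undecided.

To our knowledge, the question has remained open. \citet{CS26} learn the directions of a second-order correction from data, and their Example~4 shows that the correction can increase the bias. \citet{ET26} characterize and control its variance cost. \citet{GYCF26} improve on the DML rate in a different model, in which the learner's function class is available. None of these is a law-by-law domination result.

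\subsection*{Our Contribution}

We prove three results.
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item DML is asymptotically inadmissible without monotonicity (Theorem~\ref{thm:main}), in particular for the ECC and the ATE (Theorem~\ref{thm:ecc}).
\item For these two functionals, our estimator attains the largest possible improvement, including the constant (Theorem~\ref{thm:limit} and Corollary~\ref{cor:radii}).
\item When $u=v$, the $o(1)$ loss allowed by \citet{LMR26} can be removed while the gain is kept (Theorem~\ref{thm:exact}).
\end{enumerate}
To state them, write $\mu:=\E_Ph(O)$, $\sigma^2:=\var_Ph(O)$ and $B:=\mu-\psi$. For any estimator $\alt$, put
\[
R_n:=\mse_P(\dml)=\frac{\sigma^2}{n}+B^2,\qquad
\Delta_n(\alt;P):=\frac{\mse_P(\alt)}{R_n}-1 .
\]

\begin{definition}
\label{def:safe}
A sequence $\alt$ is \emph{safe} on models $\mathcal Q_n$ if $\limsup_n\sup_{P\in\mathcal Q_n}\Delta_n(\alt;P)\le0$. DML is \emph{strongly asymptotically inadmissible} on $\mathcal Q_n$ if some safe sequence satisfies $\limsup_n\inf_{P\in\mathcal Q_n}\Delta_n(\alt;P)<0$.
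\end{definition}

This is more demanding than Definition~1 of \citet{LMR26}, which allows the gain to vanish with $n$; see Appendix~\ref{app:def}.

\begin{definition}
\label{def:class}
The functional $\psi$ is in the \emph{bilinear bias class} if, possibly after changing the signs of $\psi$ and $h$, the following holds for a constant $M\ge1$. For every $n$ and $P\in\calP$ there are elements $u,v,\phi_1,\dots,\phi_k$ of a real Hilbert space, which may depend on $P$, such that:
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item $B=\langle u,v\rangle$, $\ \|u\|^2,\|v\|^2\le M$, and $M^{-1}\le\sigma^2\le M$.
\item There are statistics $S_u(O),S_v(O)\in\bbR^k$ and $S_\Sigma(O)\in\bbR^{k\times k}$, not depending on $P$, with
\begin{gather*}
\E_PS_u=(\langle u,\phi_j\rangle)_j,\qquad \E_PS_v=(\langle v,\phi_j\rangle)_j,\qquad \E_PS_\Sigma=\Sigma:=(\langle\phi_i,\phi_j\rangle)_{i,j},\\
\cov_P(S_u),\cov_P(S_v)\preceq M\I,\qquad M^{-1}\I\preceq\Sigma\preceq M\I,\qquad 0\preceq S_\Sigma\preceq\zeta\I .
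\end{gather*}
\end{enumerate}
Here $k$ and $\zeta$ may grow with $n$. We call $\phi=(\phi_1,\dots,\phi_k)^\top$ the \emph{dictionary} and write $\Pi$ for the orthogonal projection onto its span.
\end{definition}

The second-order estimator subtracts an estimate of $B_k:=\langle\Pi u,\Pi v\rangle$ from $\dml$. When $u\ne v$ this can do harm, because $B-B_k$ may have the opposite sign. However, error inside the span uses up part of the radii. By the Cauchy--Schwarz inequality, on $\calP_{\SA}(r,s)$,
\begin{equation}
\label{eq:cs}
|B-B_k|=|\langle u-\Pi u,v-\Pi v\rangle|\le W_k:=\sqrt{(r-\|\Pi u\|^2)(s-\|\Pi v\|^2)},
\end{equation}
and $W_k$ can be estimated. We therefore pass the correction through the firm threshold
\[
F(x,w):=\operatorname{sign}(x)\min\{|x|,\,2(|x|-w)_+\},\qquad w\ge0 .
\]
This function is $2$-Lipschitz in each argument, and
\begin{equation}
\label{eq:noharm}
|B-x|\le w\quad\Longrightarrow\quad|B-F(x,w)|\le|B| .
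\end{equation}
Indeed, $F=0$ if $|x|\le w$. If $x>w$, then $0\le F\le2(x-w)\le2B$. The case $x<-w$ is symmetric.

To estimate $B_k$ and $W_k$, fix $m\le n$ and an odd integer $J$. From $O_1,\dots,O_m$ form $J$ disjoint blocks, each with two halves of size $\ell:=\lfloor m/(2J)\rfloor$. In each block, let $\hat\Sigma$ be the average of $S_\Sigma$ over the first half. For $f,g\in\{u,v\}$, compute on the second half
\begin{equation}
\label{eq:U}
\frac{1}{\ell(\ell-1)}\sum_{i\ne j}S_f(O_i)^\top\hat\Sigma^{-1}S_g(O_j),
\end{equation}
taken to be $0$ if $\hat\Sigma$ is singular. Let $\hat Q_{fg}$ be the median of these $J$ values.

\begin{lemma}
\label{lem:gram}
There are $c,C>0$, depending only on $M$, with the following property. If $\ell\ge2$ and $\zeta\log(2k)\le c\ell$, then for each $P\in\calP$, with probability at least $1-3e^{-J}$,
\[
|\hat Q_{fg}-\langle\Pi f,\Pi g\rangle|\le C\Big\{\sqrt{\frac{\zeta\log(2k)}{\ell}}\,\|f\|\|g\|+\frac{\|f\|+\|g\|}{\sqrt\ell}+\frac{\sqrt k}{\ell}\Big\}
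\]
simultaneously for $(f,g)=(u,u),(u,v),(v,v)$.
\end{lemma}

Now put $\rho:=\min(r,s)$, and take $m=n$ and $J=2\lceil\log(n\rho)\rceil+1$.

\begin{assumption}
\label{as:rate}
The radii satisfy $r,s\le M$ and $n\rho\to\infty$, and
\[
\gamma_n:=\Big\{\sqrt{\frac{J\zeta\log(2k)}{n}}+\sqrt{\frac{J}{n\rho}}+\frac{J\sqrt k}{n\rho}\Big\}^{1/4}\longrightarrow0 .
\]
\end{assumption}

The condition $n\rho\to\infty$ says that neither fit is guaranteed to converge at the parametric rate. It holds automatically if $r=s\gtrsim n^{-1/2}$, the case treated by \citet{LMR26}. It implies $\gamma_n\to0$ whenever $k$ and $\zeta$ are bounded. If $\rho\gtrsim n^{-1/2}$ and $\zeta\lesssim k$, any $k=o(n/\log^2n)$ is allowed.

Clip $\hat Q_{uu}$ to $[0,r]$, $\hat Q_{vv}$ to $[0,s]$ and $\hat Q_{uv}$ to $[-\sqrt{rs},\sqrt{rs}]$. Our estimator is
\begin{equation}
\label{eq:firm}
\firm:=\dml-F\big(\hat Q_{uv},\,\hat W+\gamma_n\sqrt{rs}\big),\qquad \hat W:=\sqrt{(r-\hat Q_{uu})(s-\hat Q_{vv})}.
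\end{equation}
We express its risk through the relative gain from subtracting a constant $t$ from $\dml$,
\[
g_n(t;P):=\frac{B^2-(B-t)^2}{R_n}.
\]
Call a law \emph{aligned} if $u/\sqrt r=\pm v/\sqrt s$ is a unit vector in the span of the dictionary. We exhibit aligned laws in every example below.

\setcounter{theorem}{-1}
\begin{theorem}
\label{thm:main}
Let $\psi$ be in the bilinear bias class and let Assumption~\ref{as:rate} hold. Put $t_n:=F(B_k,W_k+\gamma_n\sqrt{rs})$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Uniformly over $P\in\calP_{\SA}(r,s)$,
\[
\Delta_n(\firm;P)=-g_n(t_n;P)+O(\gamma_n)\qquad\text{and}\qquad g_n(t_n;P)\ge0 .
\]
In particular, $\firm$ is safe on $\calP_{\SA}(r,s)$.
\item If $\calP$ contains an aligned law for all large $n$, then
\begin{equation}
\label{eq:gain}
\inf_{P\in\calP_{\SA}(r,s)}\Delta_n(\firm;P)\le-\frac{nrs}{nrs+M}+o(1).
\end{equation}
Hence DML is strongly asymptotically inadmissible if $\liminf_n nrs>0$, and the infimum tends to $-1$ if $nrs\to\infty$.
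\end{enumerate}
\end{theorem}

\begin{remark}
The mixed bias functionals of \citet{RSR21} have $h=S_{ab}\hat a\hat b+m_1(O,\hat a)+m_2(O,\hat b)+S_0$, where the true nuisance functions $a,b$ satisfy $\E\{S_{ab}af+m_2(O,f)\}=\E\{S_{ab}bf+m_1(O,f)\}=0$ for all test functions $f$. Suppose $S_{ab}$ has constant sign, say $S_{ab}\ge0$. Then the identities in Definition~\ref{def:class} hold with $\langle f,g\rangle=\E(S_{ab}fg)$, $u=\hat a-a$, $v=\hat b-b$, $S_u=S_{ab}\hat a\phi+m_2(O,\phi)$, $S_v=S_{ab}\hat b\phi+m_1(O,\phi)$ and $S_\Sigma=S_{ab}\phi\phi^\top$. Only the bounds remain to be checked.
\end{remark}

\begin{remark}
Several ingredients are borrowed. The statistic \eqref{eq:U} is the empirical second-order influence function of \citet{LMNR17}. \citet{LMR20,LMR24} used such statistics in falsification tests. Cauchy--Schwarz bounds on an unestimated bias underlie the sensitivity analyses of \citet{CCNSS22} and \citet{CS26}. Firm thresholding is due to \citet{GB97}, and the median over blocks goes back to \citet{NY83}. What is new is the threshold $W_k$, the resulting domination, and its optimality.
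\end{remark}

Given Lemma~\ref{lem:gram}, the proof is short.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a constant $t$ we have $\mse_P(\dml-t)=\{1-g_n(t;P)\}R_n$. If $g_n(t;P)\ge0$ and $\delta\le1$, the triangle inequality in $L^2$ therefore gives
\begin{equation}
\label{eq:transfer}
\E_P\{\alt-(\dml-t)\}^2\le\delta^2R_n\quad\Longrightarrow\quad|\Delta_n(\alt;P)+g_n(t;P)|\le3\delta .
\end{equation}
By \eqref{eq:cs} and \eqref{eq:noharm}, $g_n(t_n;P)\ge0$. With $\hat t:=\dml-\firm$, part (i) will follow from $\E_P(\hat t-t_n)^2\le C\gamma_n^2R_n$.

Let $\mathcal E$ be the event in Lemma~\ref{lem:gram}, which applies for large $n$ because $\ell\asymp n/J$. Clipping does not increase the errors. So on $\mathcal E$ the errors of $\hat Q_{uu}$, $\hat Q_{vv}$ and $\hat Q_{uv}$ are at most $C\gamma_n^4$ times $r$, $s$ and $\sqrt{rs}$, respectively. Since $|\hat W-W_k|\le|\hat W^2-W_k^2|^{1/2}$, we obtain
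\begin{equation}
\label{eq:good}
|\hat Q_{uv}-B_k|+|\hat W-W_k|\le C\gamma_n^2\sqrt{rs}\qquad\text{on }\mathcal E .
\end{equation}
Suppose first that $|B|\le\gamma_n\sqrt{rs}/2$. Then $|B_k|\le W_k+\gamma_n\sqrt{rs}/2$ by \eqref{eq:cs}, so $t_n=0$. By \eqref{eq:good}, also $\hat t=0$ on $\mathcal E$ once $C\gamma_n\le1/2$. Suppose instead that $|B|>\gamma_n\sqrt{rs}/2$. Then the Lipschitz property of $F$ gives $|\hat t-t_n|\le C\gamma_n^2\sqrt{rs}\le 2C\gamma_n|B|$ on $\mathcal E$. In both cases $(\hat t-t_n)^2\le C\gamma_n^2R_n$ on $\mathcal E$.

Off $\mathcal E$ we use $|\hat t-t_n|\le2\sqrt{rs}$, $rs\le M\rho$ and $R_n\ge1/(Mn)$:
\[
\E_P\{(\hat t-t_n)^21_{\mathcal E^c}\}\le12\,rs\,e^{-J}\le\frac{12M\rho}{(n\rho)^2}\le\frac{12M^2}{n\rho}R_n\le C\gamma_n^2R_n .
\]
This proves (i). At an aligned law, $W_k=0$ and $B=B_k=\pm\sqrt{rs}$. Hence $t_n=B$ once $\gamma_n\le1/2$, and $g_n(t_n;P)=nrs/(nrs+\sigma^2)$. This proves (ii).
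\end{proof}

\section*{Notation and Organization}

The constants $c,C>0$ may change from line to line and do not depend on $n$ or $P$. We write $x_+=\max(x,0)$, $|\cdot|$ for the Euclidean norm, and $\preceq$ for the order on symmetric matrices. Quantities such as $u$, $B$ and $\sigma$ are evaluated at the law under discussion.

Section~\ref{sec:quad} treats the monotone case. Section~\ref{sec:ecc} treats the ECC and the ATE and gives the lower bounds. Section~\ref{sec:end} concludes. The remaining proofs are in Appendices~\ref{app:thms} and~\ref{app:lemmas}.

\section{Quadratic Functionals}
\label{sec:quad}

The three monotone functionals of \citet{LMR26} satisfy Definition~\ref{def:class} with $u=v$. In each, we take $\calP$ to be a model on which $\|u\|$ is bounded and $\sigma^2$ is bounded away from zero. The latter corresponds to their requirement that $\var(\dml)$ be of exact order $n^{-1}$.

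\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item \emph{Gaussian sequence model.} We observe $Y\sim N(\theta,\I/n)$, with $\theta\in\ell^2$ and $c\le\|\hat\theta\|\le C$. Write $Y$ as the mean of $n$ i.i.d.\ sequences $O_i\sim N(\theta,\I)$. For $\psi=-\|\theta\|^2$, take $h=\|\hat\theta\|^2-2\langle O,\hat\theta\rangle$ and $u=\theta-\hat\theta$. The dictionary consists of the first $k$ coordinate vectors, $S_u$ of the first $k$ coordinates of $O-\hat\theta$, and $S_\Sigma=\I$. An estimator based on the $O_i$ is turned into one based on $Y$ by conditioning on this sufficient statistic. That cannot increase its MSE, and it leaves $\dml$ unchanged.
\item \emph{Integral of a squared density.} Let $X\sim f$ on $[0,1]^d$, with $f$ and $\hat f$ bounded. For $\psi=-\int f^2$, take $h=\int\hat f^2-2\hat f(X)$ and $u=f-\hat f\in L^2(dx)$. With an orthonormal dictionary, $S_u=\phi(X)-\int\phi\hat f$ and $S_\Sigma=\I$.
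\item \emph{Expected conditional variance.} Let $a=\E(A\mid X)$, with $A$ and $\hat a$ bounded. For $\psi=\E\,\var(A\mid X)$, take $h=(A-\hat a)^2$ and $u=a-\hat a\in L^2(P)$. With a bounded dictionary whose Gram matrix satisfies $c\I\preceq\Sigma\preceq C\I$, take $S_u=(A-\hat a)\phi$ and $S_\Sigma=\phi\phi^\top$.
\end{enumerate}

As in \citet{LMR26}, an aligned law is obtained by adding $\sqrt r\phi_1/\|\phi_1\|$ to the fit, provided the result lies in $\calP$. In (b) it is a density if $\hat f$ is a density bounded away from zero, $\phi_1$ is bounded with integral zero, and $r$ is small. In all three examples $h(O)$ is Gaussian or bounded. After enlarging $M$, we thus have
\begin{equation}
\label{eq:subg}
|\mu|\le M,\qquad \E_Pe^{x(h-\mu)}\le e^{Mx^2/2}\qquad(x\in\bbR,\ P\in\calP).
\end{equation}

Compute $\hat Q_{uu}$ with $m=\lfloor n/\log^2n\rfloor$ and $J=2\lceil3\log n\rceil+1$, and clip it to $[0,M]$. With $\delta_n:=(\log n)^{-1/4}$, define
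\[
\exact:=\dml-\frac{\dml+M}{8M^3n}-\hat Q_{uu}\,1\{\hat Q_{uu}\ge\delta_nn^{-1/2}\}.
\]
This estimator does not use the radii. The middle term is the classical linear shrinkage of a bounded mean and gains order $n^{-2}$ at every law. The last term supplies the large gain. Computing it on a small subsample and thresholding it limits its cost to $O(n^{-3})$.

\begin{theorem}
\label{thm:exact}
Let Definition~\ref{def:class} hold with $u=v$, and assume \eqref{eq:subg} and $k+\zeta\le n/\log^7n$. There is an $N$, depending only on $M$, such that
\[
\mse_P(\exact)\le\mse_P(\dml)-\frac{1}{32M^4n^2}\qquad\text{for all }n\ge N\text{ and all }P\in\calP .
\]
Moreover, $\Delta_n(\exact;P)=-g_n(B_k;P)+O(\delta_n)$ uniformly over $\calP$. In particular, \eqref{eq:gain} holds for $\exact$, with $s=r$, whenever aligned laws exist.
\end{theorem}

Thus DML is inadmissible in Wald's finite-sample sense, for all radii at once. The dominating estimator also realizes the whole gain $g_n(B_k;P)$ from removing the projected bias.

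\section{Expected Conditional Covariance and Average Treatment Effect}
\label{sec:ecc}

Let $O=(X,A,Y)\in[0,1]^d\times\{0,1\}^2$ and fix $\kappa\in(0,1/16]$. Let $\calP_\kappa$ be the set of laws under which $X$ has a density with values in $[\kappa,1/\kappa]$ and all four probabilities $p_{zy}(x):=P(A=z,Y=y\mid X=x)$ are at least $\kappa$. Write $\calP_\kappa(r,s)$ for the SA model with $\calP=\calP_\kappa$. Throughout this section, the fitted probabilities lie in $[2\sqrt\kappa,1-2\sqrt\kappa]$ and
\begin{equation}
\label{eq:radii}
r,s\le\kappa^4,\qquad n\rho\to\infty .
\end{equation}
This allows vanishing radii as well as small constant ones.

For the ECC, $\psi=\E\,\cov(A,Y\mid X)$. With $a=\E(A\mid X)$, $b=\E(Y\mid X)$ and a dictionary of functions of $X$, take
\[
h=(A-\hat a)(Y-\hat b),\quad u=a-\hat a,\quad v=b-\hat b,\quad S_u=(A-\hat a)\phi,\quad S_v=(Y-\hat b)\phi .
\]
For the ATE, let $\pi_z(x)=P(A=z\mid X=x)$, $b(z,x)=\E(Y\mid A=z,X=x)$ and $\psi=\E\{b(1,X)-b(0,X)\}$. Put $\alpha(z,x)=(2z-1)/\pi_z(x)$, and define $\hat\alpha$ in the same way from $\hat\pi_1=1-\hat\pi_0$. With a dictionary of functions of $(A,X)$, take
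\begin{gather*}
h=\hat b(1,X)-\hat b(0,X)+\hat\alpha\,(Y-\hat b),\qquad u=\hat\alpha-\alpha,\qquad v=b-\hat b,\\
S_u=\hat\alpha\phi-\phi(1,X)+\phi(0,X),\qquad S_v=(Y-\hat b)\phi,
\end{gather*}
where omitted arguments are $(A,X)$. In both cases the inner product is that of $L^2(P)$, $S_\Sigma=\phi\phi^\top$ and $\zeta=\sup|\phi|^2$.

\begin{lemma}
\label{lem:examples}
For both functionals, Definition~\ref{def:class} holds on $\calP_\kappa$ for every bounded dictionary with $c\I\preceq\Sigma\preceq C\I$ at some law in $\calP_\kappa$. There is a known function $\phi_\circ$, with $1\le\phi_\circ\le1/(2\kappa)$, such that $\calP_{2\kappa}$ contains an aligned law with uniform $X$ whenever $\phi_\circ$ is in the span of the dictionary.
\end{lemma}

\begin{theorem}
\label{thm:ecc}
Assume \eqref{eq:radii} and $\liminf_n nrs>0$. Then the DML estimators of the ECC and of the ATE are strongly asymptotically inadmissible on $\calP_\kappa(r,s)$. If $nrs\to\infty$, the MSE of a safe estimator is a vanishing fraction of that of DML along some sequence of laws.
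\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:examples} with the one-element dictionary $\phi_\circ$.
\end{proof}

\begin{remark}
The aligned laws have uniform $X$. So Theorem~\ref{thm:ecc} also holds when $X$ is known to be uniform, as in \citet{LMR26}. It extends to any larger model satisfying Definition~\ref{def:class}, for example with bounded real outcomes and $\sigma^2$ bounded below. In the lower bounds that follow, the law of $X$ is unknown.
\end{remark}

\subsection*{The Largest Possible Improvement}

Let $W:=\sqrt{(r-\|u\|^2)(s-\|v\|^2)}$, the value of $W_k$ when the dictionary spans both errors. The next lemma shows that an estimator competing with DML must protect itself against every bias within $W$ of the true one. It holds at each fixed $n$.

\begin{lemma}
\label{lem:hidden}
Suppose that $\Delta_n(\alt;P')\le\epsilon$ for all $P'\in\calP_\kappa(r,s)$. Then for every $P\in\calP_{3\kappa/2}(r,s)$ and every $B'\in[B-W,B+W]$,
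\[
\E_P(\alt-\mu+B')^2\le(1+\epsilon)\Big(\frac{\sigma^2}{n}+B'^2\Big).
\]
\end{lemma}

Its proof uses rapidly alternating perturbations, in the spirit of the minimax lower bounds of \citet{RTLV09} and \citet{BKW23}. We combine it with the local asymptotic admissibility argument of \citet{H72}. Define
\begin{equation}
\label{eq:G}
G_n(P):=g_n\big(F(B,W);P\big)=\frac{1}{R_n}\times
\begin{cases}
0,&|B|\le W,\\
4W(|B|-W),&W\le|B|\le2W,\\
B^2,&|B|\ge2W.
\end{cases}
\end{equation}
Call a sequence $P_n$ \emph{interior} if $P_n\in\calP_{2\kappa}((1-\eta)r,(1-\eta)s)$ for some fixed $\eta>0$. For $\tau\in\bbR$ and large $n$, its local alternatives are given by $dP_{n,\tau}:=\{1+\tau(h-\mu)/(\sigma\sqrt n)\}\,dP_n$.

\begin{theorem}
\label{thm:limit}
Consider the ECC or the ATE under \eqref{eq:radii}. Let $P_n$ be interior, and let $\alt$ be any sequence that is safe on $\calP_\kappa(r,s)$.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
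\item Suppose the dictionary is as in Lemma~\ref{lem:examples}, Assumption~\ref{as:rate} holds, and $\|u-\Pi u\|^2=o(r)$ and $\|v-\Pi v\|^2=o(s)$ at $P_n$. Then the safe estimator $\firm$ has $\Delta_n(\firm;P_n)=-G_n(P_n)+o(1)$. Every interior sequence admits such a dictionary with $k\le2$.
\item If $nrs\to\infty$ or $G_n(P_n)\to0$, then $\Delta_n(\alt;P_n)\ge-G_n(P_n)-o(1)$.
\item If $nrs=O(1)$, then $\sup_\tau\limsup_n\{\Delta_n(\alt;P_{n,\tau})+G_n(P_n)\}\ge0$. For the estimator in (a), the expression in braces tends to zero for every $\tau$.
\item If $\limsup_n|B|/W<1$ along $P_n$, then $n\,\E_{P_n}(\alt-\dml)^2\to0$.
\end{enumerate}
\end{theorem}

By (a) and (b), a safe estimator can achieve a gain that does not tend to zero along an interior sequence if and only if $G_n(P_n)\not\to0$. This requires
\[
\langle u,v\rangle^2>(r-\|u\|^2)(s-\|v\|^2)
\]
infinitely often. The best gain is $G_n$. This holds law by law if $nrs\to\infty$, and in the local minimax sense if $nrs=O(1)$. A single estimator attains it along all interior sequences whose errors its dictionary approximates. If $nrs\to0$, then $G_n\le Mnrs\to0$. So the rate condition of Theorem~\ref{thm:main} is necessary for a gain at interior laws.

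\citet{BKW23} regard the radii as unknown to the analyst. The next result gives the exact price of overstating them.

\begin{corollary}
\label{cor:radii}
Fix $L>1$. Suppose that $(Lr,Ls)$ satisfies \eqref{eq:radii} and that $nrs\to\infty$. For the ECC and the ATE, the minimum of
\[
\liminf_n\ \inf_{P\in\calP_{2\kappa}(r,s)}\frac{\mse_P(\alt)}{\mse_P(\dml)}
\]
over all sequences $\alt$ that are safe on $\calP_\kappa(Lr,Ls)$ equals $\min\{1,(2L-3)_+\}^2$.
\end{corollary}

The bias can still be removed entirely at some laws if $L\le3/2$, and nothing can be gained if $L\ge2$. Moreover, suppose an estimator is safe on the assumption-lean model $\calP_\kappa(\kappa^4,\kappa^4)$. By Theorem~\ref{thm:limit}(d), it equals $\dml+o_P(n^{-1/2})$ along every sequence in $\calP_{2\kappa}$ for which both fits are consistent. So the radius-free gain of Theorem~\ref{thm:exact} has no analogue at such laws.

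\section{Concluding Remarks}
\label{sec:end}

Monotonicity of the bias is not needed for DML to be asymptotically inadmissible under an SA model. It matters for what the competing estimator must know. For the quadratic functionals, one estimator dominates DML exactly for all radii. For the ECC and the ATE, a substantial improvement is possible only if the radii are not both overstated by a factor of two or more. This gives a decision-theoretic reason to use DML for these two functionals when no credible bounds on the nuisance errors are available.

Some questions remain. Our lower bounds concern binary responses and interior laws. We do not know whether exact finite-sample domination with a non-vanishing gain is possible for the ECC or the ATE. The constants and logarithmic factors in Theorem~\ref{thm:exact} were chosen for a short proof, so its $N$ is large. Finally, the results concern point estimation and do not validate Wald intervals.

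\begin{thebibliography}{99}
\small
\bibitem[Balakrishnan et~al.(2023)]{BKW23} S.~Balakrishnan, E.~H. Kennedy and L.~Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.
\bibitem[Blyth(1951)]{B51} C.~R. Blyth. On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.}, 22:22--42, 1951.
\bibitem[Chernozhukov et~al.(2018)]{CCD18} V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey and J.~Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.}, 21:C1--C68, 2018.
\bibitem[Chernozhukov et~al.(2022)]{CCNSS22} V.~Chernozhukov, C.~Cinelli, W.~Newey, A.~Sharma and V.~Syrgkanis. Long story short: Omitted variable bias in causal machine learning. NBER working paper, 2022; arXiv:2112.13398.
\bibitem[Chernozhukov and Shi(2026)]{CS26} V.~Chernozhukov and C.~Shi. Pragmatic deeply debiased ML. arXiv:2611.33069, 2026.
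\bibitem[Escanciano and Terschuur(2026)]{ET26} J.~C. Escanciano and J.~R. Terschuur. The statistical cost of second-order orthogonality. arXiv:2611.25702, 2026.
\bibitem[Gao and Bruce(1997)]{GB97} H.-Y. Gao and A.~G. Bruce. WaveShrink with firm shrinkage. \emph{Statist. Sinica}, 7:855--874, 1997.
\bibitem[Gu et~al.(2026)]{GYCF26} Y.~Gu, Q.~Yin, T.~Cai and J.~Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.
\bibitem[H\'ajek(1972)]{H72} J.~H\'ajek. Local asymptotic minimax and admissibility in estimation. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, 1:175--194, 1972.
\bibitem[Jin and Syrgkanis(2024)]{JS24} J.~Jin and V.~Syrgkanis. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264, 2024.
\bibitem[Liu et~al.(2017)]{LMNR17} L.~Liu, R.~Mukherjee, W.~K. Newey and J.~M. Robins. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577, 2017.
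\bibitem[Liu et~al.(2020)]{LMR20} L.~Liu, R.~Mukherjee and J.~M. Robins. On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. \emph{Statist. Sci.}, 35:518--539, 2020.
\bibitem[Liu et~al.(2024)]{LMR24} L.~Liu, R.~Mukherjee and J.~M. Robins. Assumption-lean falsification tests of rate double-robustness of double-machine-learning estimators. \emph{J. Econometrics}, 240:105500, 2024.
\bibitem[Liu et~al.(2026)]{LMR26} L.~Liu, R.~Mukherjee and J.~M. Robins. On the asymptotic inadmissibility of double machine learning estimators under structure-agnostic models. arXiv:2606.22391, 2026.
\bibitem[Nemirovsky and Yudin(1983)]{NY83} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Robins et~al.(2008)]{RLTV08} J.~Robins, L.~Li, E.~Tchetgen and A.~van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, 335--421. IMS, 2008.
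\bibitem[Robins et~al.(2009)]{RTLV09} J.~Robins, E.~Tchetgen Tchetgen, L.~Li and A.~van der Vaart. Semiparametric minimax rates. \emph{Electron. J. Stat.}, 3:1305--1321, 2009.
\bibitem[Rotnitzky et~al.(2021)]{RSR21} A.~Rotnitzky, E.~Smucler and J.~M. Robins. Characterization of parameters with a mixed bias property. \emph{Biometrika}, 108:231--238, 2021.
\bibitem[Tropp(2012)]{T12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.
\end{thebibliography}

\appendix

\section{Proofs of the Main Theorems}
\label{app:thms}

\subsection{Proof of Theorem~\ref{thm:exact}}

Here $0\le B_k\le B=\|u\|^2\le M$. Put $\lambda:=1/(8M^3n)$ and $T:=\dml-\lambda(\dml+M)$, and write $\exact=T-\hat t$. The bias of $T$ is $B-d$, where $d:=\lambda(\mu+M)\in[0,2M\lambda]$. Therefore
\begin{equation}
\label{eq:shrink}
\mse_P(T)-R_n=-(2\lambda-\lambda^2)\frac{\sigma^2}{n}-2Bd+d^2\le-\frac{\lambda}{Mn}+4M^2\lambda^2=-\frac{1}{16M^4n^2}.
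\end{equation}
Let $Z:=n^{-1}\sum_{i\le m}\{h(O_i)-\mu\}$. Since $\hat t$ depends only on $O_1,\dots,O_m$, conditioning on these observations gives
\begin{equation}
\label{eq:cond}
\mse_P(\exact)-\mse_P(T)=\E_P\big[\hat t\,\{\hat t-2B+2d-2(1-\lambda)Z\}\big].
\end{equation}

We have $\ell\asymp n/\log^3n$. Hence $\sqrt{\zeta\log(2k)/\ell}\le C\delta_n^2$, $\sqrt k/\ell\le C\delta_n^2n^{-1/2}$, and
\[
\sqrt{B/\ell}\le n^{1/4}\ell^{-1/2}(B+n^{-1/2})\le C\delta_n^2(B+n^{-1/2}).
\]
By \eqref{eq:subg}, $|Z|>\sqrt{12Mm\log n}/n$ has probability at most $2n^{-6}$. Together with Lemma~\ref{lem:gram}, this gives an event $\mathcal E$ of probability at least $1-5n^{-6}$ on which
\begin{equation}
\label{eq:good2}
|\hat Q_{uu}-B_k|\le C\delta_n^2(B+n^{-1/2}),\qquad |Z|\le C\delta_n^2n^{-1/2}.
\end{equation}

Suppose $\mathcal E$ occurs and $\hat t>0$. Then $\delta_nn^{-1/2}\le\hat t\le B+C\delta_n^2(B+n^{-1/2})$. For large $n$ this forces $n^{-1/2}\le2B/\delta_n$. It follows that $\hat t\le(1+C\delta_n)B$ and $d+|Z|\le C\delta_nB$. The expression in braces in \eqref{eq:cond} is then at most $-(1-C\delta_n)B\le0$. So the contribution of $\mathcal E$ to \eqref{eq:cond} is nonpositive. The contribution of $\mathcal E^c$ is at most $Cn^{-3}$ by the Cauchy--Schwarz inequality, because $\hat t$, $B$, $d$ and $\E_PZ^2$ are bounded. Adding \eqref{eq:shrink} proves the first claim. All constants depend only on $M$.

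By \eqref{eq:good2}, on $\mathcal E$ we have $|\hat t-B_k|\le\delta_nn^{-1/2}+|\hat Q_{uu}-B_k|\le C\delta_n\sqrt{R_n}$. Off $\mathcal E$, $|\hat t-B_k|\le M$. Also $\E_P(T-\dml)^2\le Cn^{-2}$. The second claim now follows from \eqref{eq:transfer} with $t=B_k$. At an aligned law $B_k=B=r$, which gives \eqref{eq:gain}. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}

Quantities without a subscript $\tau$ refer to $P_n$, and those with it to $P_{n,\tau}$. As $P_n$ is interior, $W\ge\eta\sqrt{rs}$.

Fix $\tau$. Since $h$ is bounded and $\sigma$ is bounded below, $dP_{n,\tau}/dP_n=1+O(n^{-1/2})$ uniformly. So $u_\tau-u$ and $v_\tau-v$ are $O(n^{-1/2})=o(\sqrt\rho)$ in supremum norm. Hence $\|u_\tau\|^2=\|u\|^2+o(r)$ and $\|v_\tau\|^2=\|v\|^2+o(s)$, and $P_{n,\tau}\in\calP_{3\kappa/2}(r,s)$ for large $n$. Moreover,
\begin{equation}
\label{eq:tilt}
B_\tau=B+o(\sqrt{rs}),\quad W_\tau=W+o(\sqrt{rs}),\quad\sigma_\tau=\sigma+o(1),\quad\mu_\tau=\mu+\tau\sigma/\sqrt n .
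\end{equation}

\paragraph{Part (a).}
The approximation condition gives $B_k=B+o(\sqrt{rs})$ and $W_k=W+o(\sqrt{rs})$. Hence $t_n=F(B,W)+o(\sqrt{rs})$. If $|B|\le\eta\sqrt{rs}/2$, both $t_n$ and $F(B,W)$ vanish for large $n$. Otherwise their difference is $o(|B|)$. In either case $g_n(t_n;P_n)=G_n(P_n)+o(1)$, and Theorem~\ref{thm:main}(i) applies.

To construct a dictionary, take the singular value decomposition of the map
\[
\bbR^2\to L^2(P_n),\qquad(c_1,c_2)\mapsto c_1u/\sqrt r+c_2v/\sqrt s .
\]
Keep the left singular functions whose singular values are at least $\omega:=(n\rho)^{-1/4}$. If there are none, use the constant function $1$. Then $\Sigma=\I$ at $P_n$, $\|u-\Pi u\|^2\le\omega^2r$ and $\|v-\Pi v\|^2\le\omega^2s$. Since $u$ and $v$ are uniformly bounded, $\zeta\le C/(\omega^2\rho)=Cn/\sqrt{n\rho}$. So $J\zeta/n\to0$ and Assumption~\ref{as:rate} holds.

\paragraph{A limit experiment.}
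For (b) and (d), it suffices to show that every subsequence has a further subsequence along which the claim holds. For the inequality in (c), one subsequence that does not depend on $\tau$ suffices. We pass to subsequences freely and, by symmetry, assume $B\ge0$.

Let $B'_\tau:=\operatorname{sign}(B_\tau)(|B_\tau|-W_\tau)_+$ be the point of $[B_\tau-W_\tau,B_\tau+W_\tau]$ nearest to zero. Suppose for now that, for some $\beta'\in[0,\infty)$,
\begin{equation}
\label{eq:betaprime}
\sqrt nB'_\tau/\sigma\to\beta'\qquad\text{for every }\tau .
\end{equation}
Put $V_n:=\sqrt n(\alt-\mu)/\sigma$ and $Z_n:=\sqrt n(\dml-\mu)/\sigma$. Lemma~\ref{lem:hidden} at $P_{n,\tau}$ and \eqref{eq:tilt} give
\begin{equation}
\label{eq:constraint}
\limsup_n\E_{P_{n,\tau}}(V_n-\tau+\beta')^2\le1+\beta'^2\qquad\text{for every }\tau .
\end{equation}
Taking $\tau=0$ shows that $V_n$ is bounded in $L^2$ under $P_n$. So, along a subsequence, $(V_n,Z_n)$ converges in law under $P_n$ to some $(V,Z)$. By the Lindeberg theorem, $Z\sim N(0,1)$. A Taylor expansion, valid because $h$ is bounded, shows that the likelihood ratio of the sample under $P_{n,\tau}$ and $P_n$ is $\exp\{\tau Z_n-\tau^2/2+o_P(1)\}$. By Fatou's lemma for convergence in law, for all $\tau,x\in\bbR$,
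\begin{equation}
\label{eq:fatou}
\liminf_n\E_{P_{n,\tau}}(V_n-\tau+x)^2\ge\calR_\tau(x):=\E\{e^{\tau Z-\tau^2/2}(V-\tau+x)^2\}.
\end{equation}
Under the tilted measure in \eqref{eq:fatou}, $Z\sim N(\tau,1)$ and the conditional law of $V$ given $Z$ does not depend on $\tau$. So $\calR_\tau(x)$ is the risk of the randomized estimator $V+x$ of a normal mean $\tau$.

We use the classical fact that $Z\sim N(\tau,1)$ is an admissible and minimax estimator of $\tau\in\bbR$ under squared error \citep{B51}. By Jensen's inequality, this remains true among randomized estimators. From \eqref{eq:constraint}, \eqref{eq:fatou} and minimaxity,
\begin{equation}
\label{eq:two}
\calR_\tau(\beta')\le1+\beta'^2\ \text{ for all }\tau,\qquad\sup_\tau\calR_\tau(x)\ge1\ \text{ for all }x .
\end{equation}
If $\beta'=0$, then $V=Z$ almost surely. Otherwise, by strict convexity, $(V+Z)/2$ would have risk below $1$ at every $\tau$.

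\paragraph{Part (d).}
By \eqref{eq:tilt} and $W\ge\eta\sqrt{rs}$, we have $B'_\tau=0$ for large $n$. So \eqref{eq:betaprime} holds with $\beta'=0$. Then $V=Z$, and $V_n-Z_n\to0$ in probability. By \eqref{eq:constraint} and \eqref{eq:fatou}, $\E V_n^2\to1=\E V^2$, so $V_n^2$ is uniformly integrable. The same is true of $Z_n^2$. Hence $\E(V_n-Z_n)^2\to0$, as claimed. By \eqref{eq:transfer} with $t=0$, this also gives $\Delta_n(\alt;P_n)\to0$. Note that the argument used only \eqref{eq:betaprime} with $\beta'=0$.

\paragraph{Part (b).}
Along a subsequence, one of three cases holds.

\emph{Case 1: $B<W/2$.} The proof of (d) gives $\Delta_n(\alt;P_n)\to0$.

\emph{Case 2: $nrs=O(1)$ and $G_n(P_n)\to0$.} By \eqref{eq:G}, $(B-W)_+^2\le G_n(P_n)R_n=o(n^{-1})$. Since $o(\sqrt{rs})=o(n^{-1/2})$, \eqref{eq:tilt} gives \eqref{eq:betaprime} with $\beta'=0$. Again $\Delta_n(\alt;P_n)\to0$.

\emph{Case 3: $nrs\to\infty$ and $B\ge W/2$.} Then $\sigma^2/n=o(B^2)$. Lemma~\ref{lem:hidden} at $P_n$, with $B'=(B-W)_+$, gives $\{\E(\alt-\mu+B')^2\}^{1/2}\le B'+o(B)$. Since $\alt-\psi=(\alt-\mu+B')+(B-B')$, the triangle inequality yields
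\[
\mse_{P_n}(\alt)^{1/2}\ge(B-2B')_+-o(B)=B-F(B,W)-o(B).
\]
As $1-G_n(P_n)=\{B-F(B,W)\}^2/R_n+o(1)$, the claim follows.

\paragraph{Part (c).}
Along a subsequence, $\sqrt nB/\sigma\to\beta$ and $\sqrt nW/\sigma\to w$, both finite. By \eqref{eq:tilt}, \eqref{eq:betaprime} holds with $\beta'=(\beta-w)_+$. Put $D:=\beta-F(\beta,w)$. Then
\[
1-G_n(P_n)\to\frac{1+D^2}{1+\beta^2},\qquad\liminf_n\{1+\Delta_n(\alt;P_{n,\tau})\}\ge\frac{\calR_\tau(\beta)}{1+\beta^2},
\]
the latter by \eqref{eq:tilt} and \eqref{eq:fatou}. It remains to show that $\sup_\tau\calR_\tau(\beta)\ge1+D^2$.

If $\beta\le w$, then $V=Z$ and $D=\beta$, so equality holds. If $\beta\ge2w$, then $D=0$ and \eqref{eq:two} applies. Otherwise $q:=\beta'/w\in(0,1)$ and $\beta-\beta'=w$. Expanding the squares gives
\[
q\,\calR_\tau(\beta)+(1-q)\,\calR_\tau(\beta')=\calR_\tau\{q\beta+(1-q)\beta'\}+q(1-q)w^2 .
\]
By \eqref{eq:two},
\[
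q\sup_\tau\calR_\tau(\beta)\ge1+q(1-q)w^2-(1-q)(1+q^2w^2)=q\{1+(1-q)^2w^2\},
\]
and $(1-q)w=2w-\beta=D$.

For the last assertion, the approximation condition in (a) also holds at $P_{n,\tau}$, because $u_\tau-u$ and $v_\tau-v$ are $o(\sqrt\rho)$. So the value of $t_n$ at $P_{n,\tau}$ is $F(B,W)+o(n^{-1/2})$. Theorem~\ref{thm:main}(i) and \eqref{eq:tilt} give $\Delta_n(\firm;P_{n,\tau})=-G_n(P_n)+o(1)$. \qed

\subsection{Proof of Corollary~\ref{cor:radii}}

Apply Theorem~\ref{thm:limit} with radii $(Lr,Ls)$, and put $q:=\min\{1,(2L-3)_+\}$. Every sequence in $\calP_{2\kappa}(r,s)$ is interior and satisfies $W\ge(L-1)\sqrt{rs}\ge(L-1)|B|$. Hence
\[
|B-F(B,W)|=\min\{|B|,(2W-|B|)_+\}\ge q|B|,
\]
so $1-G_n\ge q^2$. Part (b), applied to laws that come within $1/n$ of the infimum, gives the lower bound. The aligned laws of Lemma~\ref{lem:examples} for radii $(r,s)$ have $|B|=\sqrt{rs}$ and $W=(L-1)|B|$. Along them $1-G_n\to q^2$, and part (a) shows that this value is attained. \qed

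\section{Discussion on the Definition of Inadmissibility}
\label{app:def}

Definition~1 of \citet{LMR26} asks for a safe sequence with $\inf_P\Delta_n<0$ for all large $n$. Read literally, this can be met trivially. Suppose that $\psi$ is bounded and $\sigma^2$ is bounded below. Fix a law $P^\circ$ in the model and let
\[
\alt=(1-n^{-1})\dml+n^{-1}\psi(P^\circ).
\]
Then $\mse_P(\alt)^{1/2}\le R_n^{1/2}+C/n$, so $\alt$ is safe. Also $\Delta_n(\alt;P^\circ)=(1-n^{-1})^2-1<0$.

The estimators of \citet{LMR26} do much better than this in their examples. Still, an extension to new functionals is informative only if the gain stays away from zero, and that is why Definition~\ref{def:safe} requires it. For the same reason, Theorem~\ref{thm:exact} asserts exact domination and a non-vanishing gain for one and the same estimator.

\section{Proofs of Lemmas in the Main Text}
\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:gram}}

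We use the following consequence of \citet[Theorem~1.1]{T12}. Let $H_1,\dots,H_\ell$ be i.i.d.\ $k\times k$ matrices with mean $\I$ and $0\preceq H_i\preceq\xi\I$. Then, for $0<\delta\le1$, their average differs from $\I$ by more than $\delta$ in operator norm with probability at most $2k\exp\{-\ell\delta^2/(3\xi)\}$.

Fix a block. Take $H_i=\Sigma^{-1/2}S_\Sigma(O_i)\Sigma^{-1/2}$, $\xi=M\zeta$ and $\delta=\{3M\zeta\log(400k)/\ell\}^{1/2}$. If $c$ is small, then $\delta\le1/2$. So with probability at least $1-1/200$, the matrix $K:=\hat\Sigma^{-1}$ exists and satisfies
\[
\|\Sigma^{1/2}K\Sigma^{1/2}-\I\|_{\mathrm{op}}\le2\delta,\qquad\|K\|_{\mathrm{op}}\le2M .
\]
Let $e_f:=\E_PS_f$. Then $\langle\Pi f,\Pi g\rangle=e_f^\top\Sigma^{-1}e_g$ and $|e_f|\le\sqrt M\|f\|$. Hence
\[
|e_f^\top Ke_g-\langle\Pi f,\Pi g\rangle|\le2\delta\|f\|\|g\| .
\]
Condition on such a first half, and put $S_{f,i}:=S_f(O_i)-e_f$. The statistic \eqref{eq:U} minus $e_f^\top Ke_g$ equals
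\[
\frac1\ell\sum_je_f^\top KS_{g,j}+\frac1\ell\sum_iS_{f,i}^\top Ke_g+\frac{1}{\ell(\ell-1)}\sum_{i\ne j}S_{f,i}^\top KS_{g,j}.
\]
The first two terms have second moments at most $4M^4\|f\|^2/\ell$ and $4M^4\|g\|^2/\ell$. In the third, summands with different unordered index pairs are uncorrelated. Its second moment is therefore at most
\[
\frac{2\operatorname{tr}\{K\cov(S_g)K\cov(S_f)\}}{\ell(\ell-1)}\le\frac{8M^4k}{\ell(\ell-1)} .
\]
By Chebyshev's inequality, for $C$ large enough, each block violates the stated bound with probability at most $1/100$. The median violates it only if more than $J/2$ of the independent blocks do. This has probability at most $2^J100^{-J/2}\le e^{-J}$. A union bound over the three pairs completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:examples}}

The identities in Definition~\ref{def:class} follow by conditioning on $X$ for the ECC. For the ATE, they follow by conditioning on $(A,X)$ and using $\E\{f(1,X)-f(0,X)\}=\E(\alpha f)$.

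The functions $h$, $u$ and $v$ are uniformly bounded. Any two laws in $\calP_\kappa$ have likelihood ratio in $[\kappa^3,\kappa^{-3}]$, so the bounds on $\Sigma$ at one law extend to all. For $\nu\in\bbR^k$ we have $\E\{\nu^\top\phi(z,X)\}^2\le\nu^\top\Sigma\nu/(2\kappa)$ in the ATE case. Since the residuals and $\hat\alpha$ are bounded, $\cov(S_u),\cov(S_v)\preceq C\Sigma$ in both cases.

Let $h_{zy}$ be the value of $h$ at $(x,z,y)$. For the ECC, $h_{11}-h_{10}-h_{01}+h_{00}=1$. For the ATE, $h_{11}-h_{10}\ge1$. In both cases $\sum_{z,y}(h_{zy}-t)^2\ge1/4$ for every $t$. Hence $\sigma^2\ge\E\,\var(h\mid X)\ge\kappa/4$.

It remains to construct aligned laws. Let $X$ be uniform. A fitted probability moved by at most $\sqrt\kappa/2$ stays in $[\sqrt{2\kappa},1-\sqrt{2\kappa}]$, so the laws below lie in $\calP_{2\kappa}$.

For the ECC, take $a=\hat a+\sqrt r$, $b=\hat b+\sqrt s$ and $\phi_\circ=1$, with $A$ and $Y$ conditionally independent given $X$.

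For the ATE, take $\pi_1=\hat\pi_1+\xi$ with $0\le\xi\le\sqrt r$. Then $u=\xi\phi_\circ$, where $\phi_\circ:=1/(\hat\pi_z\pi_z)\in[1,1/(2\kappa)]$. By continuity, $\xi$ can be chosen so that $\|u\|^2=r$. This choice depends only on $\hat\pi_1$ and $r$. Finally take $b=\hat b+\sqrt{s/r}\,u$, which moves $\hat b$ by at most $\sqrt s/(2\kappa)\le\kappa/2$. \qed

\subsection{Proof of Lemma~\ref{lem:hidden}}

If $W=0$, the claim is the hypothesis at $P$. Otherwise, by continuity in $B'$, we may assume $|B'-B|<W$. Choose $c_1,c_2$ with
\[
c_1^2<r-\|u\|^2,\qquad c_2^2<s-\|v\|^2,\qquad c_1c_2=B'-B .
\]
Then $|c_1|,|c_2|\le\kappa^2$. Let $\Gamma(P)$ denote the $2\times2$ Gram matrix of $(u,v)$ at the law $P$.

\paragraph{Step 1: splitting $P$.}
We construct $P^+,P^-\in\calP_\kappa$, with the same law of $X$ as $P$, such that
\begin{equation}
\label{eq:split}
\frac{P^++P^-}{2}=P,\qquad\frac{\Gamma(P^+)+\Gamma(P^-)}{2}=\Gamma(P)+\begin{pmatrix}c_1^2&c_1c_2\\c_1c_2&c_2^2\end{pmatrix}.
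\end{equation}
For the ECC, set $p^\pm_{zy}=p_{zy}\pm\{(2z-1)c_1+(2y-1)c_2\}/2$. Each probability moves by at most $\kappa^2\le\kappa/2$. Also $u^\pm=u\pm c_1$ and $v^\pm=v\pm c_2$, which gives \eqref{eq:split}.

For the ATE, let $|\xi_1|,|\xi_2|\le\kappa^2$ and set
\[
\pi_z^\pm=\pi_z\pm(2z-1)\xi_1,\qquad p^\pm_{z1}=\pi_z^\pm\,b(z,\cdot)\pm\xi_2/\pi_z,\qquad p^\pm_{z0}=\pi_z^\pm-p^\pm_{z1}.
\]
These two laws average to $P$. Since $\pi_z\ge3\kappa$, each probability moves by at most $\kappa^2+\kappa/3\le\kappa/2$. With $w_z^\pm:=1/(\pi_z\pi_z^\pm)$, we have $u^\pm=u\pm\xi_1w_z^\pm$ and $v^\pm=v\pm\xi_2w_z^\pm$. The inner product under $P^\pm$ gives arm $z$ the weight $\pi_z^\pm$, and $\pi_z^\pm w_z^\pm=1/\pi_z$ does not depend on the sign. So the cross terms cancel on averaging, and
\[
\frac{\Gamma(P^+)+\Gamma(P^-)}{2}=\Gamma(P)+\Lambda(\xi_1)\begin{pmatrix}\xi_1^2&\xi_1\xi_2\\\xi_1\xi_2&\xi_2^2\end{pmatrix},\qquad\Lambda(\xi):=\E\sum_{z=0}^1\frac{1}{\pi_z(\pi_z^2-\xi^2)} .
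\]
The function $\Lambda$ is continuous and at least $1$ on $[-\kappa^2,\kappa^2]$. By the intermediate value theorem, some $\xi_1$ with $|\xi_1|\le|c_1|$ solves $\xi_1\sqrt{\Lambda(\xi_1)}=c_1$. Taking $\xi_2=c_2/\sqrt{\Lambda(\xi_1)}$ gives \eqref{eq:split}.

\paragraph{Step 2: interlacing $P^+$ and $P^-$.}
Let $\chi_j(x)\in\{-1,1\}$ be the $j$th Rademacher function of the first coordinate of $x$. Let $P^{(j)}\in\calP_\kappa$ have the same law of $X$ as $P$, with conditional probabilities $p^+$ where $\chi_j=1$ and $p^-$ where $\chi_j=-1$. Then $dP^{(j)}/dP=1+\chi_j(X)g(O)$, where $g:=dP^+/dP-1$ is bounded.

Keep $n$ fixed and let $j\to\infty$. For each nonempty $I\subseteq\{1,\dots,n\}$, the functions $\prod_{i\in I}\chi_j(x_i)$, $j\ge1$, are uniformly bounded and orthonormal under Lebesgue measure. Their integrals against any fixed integrable function therefore tend to zero, by Bessel's inequality and truncation. Expanding $\prod_i\{1+\chi_j(X_i)g(O_i)\}$, we obtain
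\begin{equation}
\label{eq:weak}
\E_{P^{(j)}}\Phi\to\E_P\Phi\qquad\text{for every statistic }\Phi\text{ with }\E_P|\Phi|<\infty .
\end{equation}

Each entry of $\Gamma(P^{(j)})$ has the form $\E\{(f^++f^-)/2+\chi_j(f^+-f^-)/2\}$. Here $f^\pm(X)$ is bounded and its mean is the corresponding entry of $\Gamma(P^\pm)$. Hence $\Gamma(P^{(j)})$ converges to the average in \eqref{eq:split}. By the choice of $c_1,c_2$, we have $P^{(j)}\in\calP_\kappa(r,s)$ for large $j$, and $B(P^{(j)})\to B'$. By \eqref{eq:weak}, the mean and variance of $h$ converge to $\mu$ and $\sigma^2$. Thus
\[
\psi(P^{(j)})\to\mu-B',\qquad R_n(P^{(j)})\to\sigma^2/n+B'^2 .
\]
The hypothesis at $P$ shows that $\E_P\alt^2<\infty$, so \eqref{eq:weak} applies to $\alt$ and $\alt^2$. Letting $j\to\infty$ in
\[
\E_{P^{(j)}}\{\alt-\psi(P^{(j)})\}^2\le(1+\epsilon)R_n(P^{(j)})
\]
proves the lemma. \qed

\end{document}
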